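# Signal length versus stable recovery in single-channel convolutional linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear network that convolves a signal of length $N$ with $K$ kernels, each having $S$ taps at prescribed positions. Malgouyres and Landsberg proved that the kernels are stably defined when their supports are scattered, a condition that forces $N\ge S^K$. We determine how far $N$ can be lowered, for fixed $S$ and large $K$, when errors are measured relative to the size of the end-to-end filter.

Let $\kappa$ be the stability constant over all kernels whose taps have comparable moduli, and let $\Phi(a,b)=a\log(1+b/a)+b\log(1+a/b)$. For $N$ and $\kappa$ above a fixed power of $K$, the frontier is
$$\Phi(\log N,\log\kappa)\asymp(\log K)^2 .$$
In particular, the smallest possible product $N\kappa$ is $K^{\Theta(\log K)}$. Explicit dilated convolutions attain the frontier. The lower bound holds for every choice of supports, at every tuple of positive kernels with comparable taps. For signals with a bounded number of axes and $\log N\le(\log K)^2/400$, it also holds with high probability at Gaussian kernels.

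**Key words.** Stable recovery, deep linear networks, dilated convolutions, condition number.

## 1. Introduction

### 1.1. Aim of the paper

The features learned by a network can be interpreted only if the function it computes determines them stably. For convolutional linear networks, Malgouyres and Landsberg [1] give a test: the entries of $M_1(\mathbb 1)\cdots M_K(\mathbb 1)$ must belong to $\{0,1\}$. If the test succeeds, the kernels are stably recoverable. If it fails, some kernels are not identifiable.

For a chain of $K$ kernels with $S$ taps, the test requires the $S^K$ sums of tap positions to be distinct. The signal must therefore be exponentially long. However, the obstruction behind the test is very special. If two sums coincide, two tuples of Dirac kernels have the same product. This says nothing about kernels whose taps are all active.

We ask what signal length is needed for such kernels, and what a shorter signal costs in stability.

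**Informal theorem 1.1. Length versus stability.** *Fix $S\ge2$. Let $K$ be large, and let $N$ and $\kappa$ exceed a suitable fixed power of $K$. Consider the guarantee that a relative error $\eta<1/\kappa$ on the end-to-end filter causes a relative error at most $\kappa\eta$ on the kernels, up to rescaling between layers.*

- *If $\Phi(\log N,\log\kappa)\ge C(\log K)^2$, explicit dilations provide this guarantee for all kernels without very small taps.*
- *If $\Phi(\log N,\log\kappa)\le c(\log K)^2$, then, whatever the supports, it fails at all positive kernels with comparable taps. If moreover the signals have a bounded number of axes and $\log N\le(\log K)^2/400$, it fails at most Gaussian kernels.*

The formal statement is Theorem 7.1. Thus $S^K$ can be replaced by $K^{O(\log K)}$, at the price of a stability constant $K^{O(\log K)}$. No choice of supports makes both quantities polynomial in the depth. Length and stability enter the answer symmetrically.

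### 1.2. The networks considered

We study single-channel networks, called *branches* in [1], with no sampling and no non-linearity. The lower bounds allow arbitrary supports in a finite abelian group, which covers periodic signals and images. The construction uses one-dimensional signals and ordinary dilated kernels.

We do not treat multi-channel networks or recovery algorithms. The constants $c$ and $C$ do not match, and we have not optimized them.

### 1.3. Bibliography

**Stability and identifiability of convolutions.** The closest work is [1], together with its extension to sparsity constraints [2]. For two factors, identifiability is studied in [3, 4], and lower bounds on the norm of a sparse convolution are given in [5].

Kohn, Merkh, Montúfar and Trager [6], and Kohn, Montúfar, Shahverdi and Trager [7], describe deep convolutional linear networks through polynomial factorization. They determine the dimension and singularities of the function space and the critical points of its parameterization. When all strides exceed one, their end-to-end filter has exponential length. Klich [8] proves a local stability statement for positive, pairwise coprime factors.

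To our knowledge, earlier work gives neither subexponential length together with a subexponential stability constant, nor a superpolynomial lower bound on that constant valid for all supports.

**Origins of the methods.** Separating independent summands by differentiating the logarithm of a Fourier transform is the classical Darmois–Skitovich method [9]. Székely and Rao [10] obtained binomial counts of this kind for identifiability from moments. Goyal, Vempala and Xiao [11] used the method for robust independent component analysis. Our construction uses the same idea. The additional work is a global Lipschitz estimate for signed kernels, whose Fourier transform has no prescribed large value.

For positive kernels, the localization of the spectrum is in the spirit of Halász [12], and dissociated sets are a standard tool [13]. Moment matching, and Taylor expansion on the effective Fourier support, are used in [14, 15] for sums of independent variables with a common set of values. Here each layer has its own support, and the effective dimension must be bounded from $N$ alone. For random kernels we use Lindeberg's replacement method with a smoothed maximum, as in [16].

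### 1.4. Organization of the paper

Section 2 fixes the notation, and Section 3 proves two facts on polynomials. The contributions follow.

- Section 4 constructs short networks in which all non-zero kernels are stably defined up to scales and shifts. If no tap is small, only the scales remain.
- Section 5 proves the lower bound for positive kernels.
- Section 6 proves it for Gaussian kernels, under the restrictions stated above.
- Section 7 combines the bounds.

## 2. Notation and hypotheses

Let $[K]=\{1,\dots,K\}$ and $S\ge 2$. Logarithms are natural. The norm $\|\cdot\|$ is Euclidean; for a polynomial or Laurent polynomial, it is the Euclidean norm of the coefficients.

A *branch* consists of an abelian group $G$ of order $N$ and supports $\{s_{k,0},\dots,s_{k,S-1}\}\subset G$, for $k\in[K]$. For $\mathbf h\in\mathbb R^{K\times S}$, set
$$X(\mathbf h)=\Big(\sum_i\mathbf h_{1,i}\delta_{s_{1,i}}\Big)*\cdots*\Big(\sum_i\mathbf h_{K,i}\delta_{s_{K,i}}\Big),\qquad P(\mathbf h)=\mathbf h_1\otimes\cdots\otimes\mathbf h_K .$$
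The matrix $M_1(\mathbf h_1)\cdots M_K(\mathbf h_K)$ of [1] is convolution by $X(\mathbf h)$, and its Frobenius norm is $\sqrt N\|X(\mathbf h)\|$. The map $P$ is the Segre embedding.

We write $\mathbb R_*^{K\times S}$ for the parameters with all $\mathbf h_k\neq0$. For $0<\varepsilon\le1$, we use the model
$$\mathcal M_\varepsilon=\{\mathbf h\in\mathbb R_*^{K\times S}:\ |\mathbf h_{k,i}|\ge\varepsilon\|\mathbf h_k\|_\infty\text{ for all }k,i\}.$$

**Definition 2.1. Stability constant.** The constant $\kappa(\mathbf h)$ is the least $\kappa$ such that
$$\min\Big(1,\frac{\|P(\mathbf g)-P(\mathbf h)\|}{\|P(\mathbf h)\|}\Big)\le\kappa\,\frac{\|X(\mathbf g)-X(\mathbf h)\|}{\|X(\mathbf h)\|}\qquad\text{for all }\mathbf g\in\mathbb R^{K\times S}.\tag{2.1}$$
It is infinite if there is no such $\kappa$, or if $X(\mathbf h)=0$.

The competitor $\mathbf g$ is unconstrained. For $\mathbf g\in\mathbb R_*^{K\times S}$, the left side bounds the sine of the angle between $\mathbf g_k$ and $\mathbf h_k$, for every $k$. We always have $\kappa(\mathbf h)\ge1$, and $\kappa(\mathbf h)$ is unchanged when a kernel is rescaled. Under the condition of [1], $X(\mathbf h)$ is an isometric image of $P(\mathbf h)$, so $\kappa(\mathbf h)=1$.

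**Remark 2.2. Why the error is relative.** With absolute errors, short networks are unstable merely because their output is small. Let $S\ge3$, and let the $\mathbf h_k$ be independent and uniform on the unit sphere. The modulus of a Fourier coefficient of one kernel has second moment $1$. It is not constant, since it vanishes somewhere on the sphere. By compactness of the set of phases, its mean is at most some $\gamma_S<1$. Bounding the $\ell^2$ norm of the Fourier transform by its $\ell^1$ norm gives $\mathbb E\|X(\mathbf h)\|\le\sqrt N\gamma_S^K$, whereas $\|P(\mathbf h)\|=1$. Definition 2.1 removes this attenuation.

The function $\Phi$ is symmetric, increasing in each variable and homogeneous of degree one. It satisfies
$$a\log(1+b/a)\le\Phi(a,b)\le\min\{a\log(1+b/a)+a,\ (a+b)\log2\}.\tag{2.2}$$
For positive integers $d$ and $\ell$,
$$e^{\Phi(d,\ell)/2}\le\binom{d+\ell}{\ell}\le e^{\Phi(d,\ell)}.\tag{2.3}$$
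The upper bound is the usual entropy bound. The lower bound follows from $\binom nj\ge(n/j)^j$, used with $j=d$ and $j=\ell$.

## 3. Facts on polynomials

The first fact turns a relative error on coefficients into a pointwise relative error on a small polydisc. We write $\zeta e^t=(\zeta_ie^{t_i})_i$.

**Lemma 3.1. Existence of a good point.** *Let $F\ne0$ and $E$ be polynomials in $n$ variables, of degree at most $B$ in each, with $\|E\|\le\eta\|F\|$. Put $r=1/(5nB)$. There is $\zeta\in\mathbb C^n$, with all $|\zeta_i|=1$, such that*
$$F(\zeta e^t)\neq0\quad\text{and}\quad|E(\zeta e^t)|\le4\eta\,|F(\zeta e^t)|\qquad\text{for all }t\in\mathbb C^n,\ \|t\|_\infty\le r .$$

*Proof.* Let $D_i=z_i\partial/\partial z_i$. On the unit torus, define
$$\omega(\zeta)=\sup_{\|t\|_\infty\le r}|F(\zeta e^t)-F(\zeta)|,\qquad E^\#(\zeta)=\sup_{\|t\|_\infty\le r}|E(\zeta e^t)| .$$
Taylor's formula gives $\omega\le\sum_{\gamma\ne0}r^{|\gamma|}|D^\gamma F|/\gamma!$. Parseval's identity gives $\|D^\gamma F\|_{L^2}\le B^{|\gamma|}\|F\|$. Hence
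$$\|\omega\|_{L^2}\le(e^{nBr}-1)\|F\|\le\tfrac14\|F\|.$$
Likewise, $\|E^\#\|_{L^2}\le\frac54\eta\|F\|$.

Since $\frac14+\frac{25}{64}<1$, there is a point $\zeta$ at which
$$4\omega(\zeta)^2+\big(E^\#(\zeta)/2\eta\big)^2<|F(\zeta)|^2 .$$
(The second term is omitted if $\eta=0$.) On the corresponding polydisc, $|F|>|F(\zeta)|/2$ and $|E|\le2\eta|F(\zeta)|$. ∎

The second fact recovers a polynomial, up to a monomial, from one higher logarithmic derivative. In one variable we write $D=z\,d/dz$, and $D^\ell\log(q/p)$ denotes the rational function $D^{\ell-1}(Dq/q-Dp/p)$.

**Lemma 3.2. Stability from a logarithmic derivative.** *Let $\ell\ge2$ and $0<r\le1$. Let $p,q$ be complex polynomials of degree less than $S$ with no zero on $[1,1+r]$. Assume that $|D^\ell\log(q/p)|\le\beta$ on this segment. Then there are $\mu\in\mathbb C$ and an integer $a$, with $|a|<S$, such that*
$$\|\mu q-z^ap\|\le(3000\,S/r)^{2S\ell}\,\beta\,\|p\|.$$

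*Proof.* Normalize $\|p\|=\|q\|=1$, so that $|p|,|q|\le2^S$ on $|z|\le2$. By induction on $\ell$,
$$D^\ell\log(q/p)=R/(pq)^\ell$$
for a polynomial $R$ of degree at most $m=2S\ell$. On the segment, $|R|\le4^{S\ell}\beta$. Lagrange interpolation at $m+1$ equally spaced points gives, for $|z|\le2$,
$$|R(z)|\le4^{S\ell}\beta\sum_{j=0}^m\frac{(4m/r)^m}{j!\,(m-j)!}\le4^{S\ell}\beta\,(22/r)^m .$$

Choose $\rho\in[1,2]$ at distance at least $1/(4S)$ from the moduli of the at most $2(S-1)$ roots of $pq$. On $|z|=\rho$, every such root $w$ satisfies $|z-w|\ge(1+|w|)/(20S)$. If $c_p$ is the leading coefficient of $p$, then
$$\|p\|\le|c_p|\prod_{p(w)=0}(1+|w|),\tag{3.1}$$
with roots counted with multiplicity. Hence $|p|\ge(20S)^{-S}$ on the circle, and the same holds for $q$. On the circle, therefore,
$$|D^\ell\log(q/p)|\le\beta_1:=(880\,S/r)^{2S\ell}\beta .$$

If $\beta_1>1/4$, the conclusion holds with $\mu=0$. Otherwise, let $a$ be the winding number of $q/p$ on the circle, so that $|a|<S$. Write
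$$\mu q(z)=z^ap(z)e^{f(\tau)},\qquad z=\rho e^{\mathrm i\tau},$$
where $f$ is smooth, $2\pi$-periodic and of mean zero. Since $\ell\ge2$, we have $|f^{(\ell)}|\le\beta_1$. The Fourier series of $f$ then gives $|f|\le\beta_1\sum_{j\ne0}j^{-2}\le4\beta_1$.

Thus $|\mu q-z^ap|\le8\cdot4^S\beta_1$ on the circle. This Laurent polynomial has only exponents greater than $-S$. By Parseval's identity its norm is at most $8^{S+1}\beta_1\le3^{2S\ell}\beta_1$. ∎

## 4. Stable recovery with short signals

Let $1\le d\le K$ and $2\le\ell\le K$ satisfy $\binom{d+\ell}{\ell}\ge K$. Choose distinct vectors $v_1,\dots,v_K\in\mathbb Z_{\ge0}^{d+1}$, each with coordinate sum $\ell$. Put
$$B=\ell KS,\qquad s_k=\sum_{i=0}^dv_{k,i}B^i .$$
For any $N\ge B^{d+1}$, consider the branch on $\mathbb Z/N\mathbb Z$ whose $k$-th support is
$$\{0,s_k,2s_k,\dots,(S-1)s_k\}.\tag{4.1}$$
To parameters $\mathbf h$ and $\mathbf g$ we associate the polynomials $p_k(z)=\sum_i\mathbf h_{k,i}z^i$ and $q_k(z)=\sum_i\mathbf g_{k,i}z^i$.

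**Theorem 4.1. Sufficient condition for stable recovery.** *There is an absolute constant $C_0$ such that the branch (4.1) has the following properties.*

1. *Let $\mathbf h\in\mathbb R_*^{K\times S}$, $\mathbf g\in\mathbb R^{K\times S}$ and $\eta=\|X(\mathbf g)-X(\mathbf h)\|/\|X(\mathbf h)\|$. For every $k$, there are $\mu_k\in\mathbb R$ and $a_k\in\mathbb Z$ such that*
$$\|\mu_kq_k-z^{a_k}p_k\|\le(KS)^{C_0S\ell}\,\eta\,\|p_k\| .$$
2. *For every $\mathbf h\in\mathcal M_\varepsilon$, we have $\kappa(\mathbf h)\le\varepsilon^{-1}(KS)^{C_0S\ell}$.*

*Proof.* Consider the polynomials in $d+1$ variables
$$F(z)=\prod_kp_k(z^{v_k}),\qquad E(z)=\prod_kq_k(z^{v_k})-F(z).$$
Their degree in each variable is less than $B$. By uniqueness of base-$B$ expansions, their coefficients are the entries of $X(\mathbf h)$ and of $X(\mathbf g)-X(\mathbf h)$. Thus $X(\mathbf h)\neq0$ and $\|E\|=\eta\|F\|$. Put
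$$r=\frac1{5(d+1)B},\qquad A=8(2\ell/r)^\ell(3000\,S/r)^{2S\ell}.$$
Since $1/r\le10K^3S$, we have $A\le(KS)^{O(S\ell)}$.

*Part 1.* We prove the bound with the constant $A$. If $\eta>1/8$, take $\mu_k=0$. Otherwise, take $\zeta$ from Lemma 3.1. On $\|t\|_\infty\le r$, the function
$$\Psi(t)=\log\big(1+(E/F)(\zeta e^t)\big)$$
is holomorphic and bounded by $8\eta$.

Put $\xi_k=\zeta^{v_k}$. Neither $F$ nor $F+E$ vanishes on the polydisc. Hence $p_k(\xi_ke^\tau)$ and $q_k(\xi_ke^\tau)$ do not vanish for $|\tau|\le\ell r$. Choose holomorphic logarithms $f_k(\tau)=\log(q_k/p_k)(\xi_ke^\tau)$. Then
$$\Psi(t)=\text{constant}+\sum_kf_k(\langle v_k,t\rangle).$$

To isolate the $k$-th term, define
$$\Lambda_k(y)=\prod_{i=0}^d\ \prod_{j=0}^{v_{k,i}-1}\Big(y_i-\frac j\ell(y_0+\dots+y_d)\Big).$$
This is a product of $\ell$ linear forms, each with coefficients in $[-1,1]$. We have $\Lambda_k(v_k)=\prod_iv_{k,i}!\ge1$. If $k'\ne k$, then $v_{k',i}<v_{k,i}$ for some $i$, so $\Lambda_k(v_{k'})=0$. Therefore
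$$\Lambda_k(\partial)\Psi(t)=\Lambda_k(v_k)\,f_k^{(\ell)}(\langle v_k,t\rangle).$$

Take $t=(\tau/\ell,\dots,\tau/\ell)$ with $|\tau|\le r$, so that $\|t\|_\infty\le r/2$. Cauchy's inequality, with radius $r/(2\ell)$ in each of the $\ell$ directions, gives
$$|f_k^{(\ell)}(\tau)|\le8\eta\,(2\ell/r)^\ell .$$
Apply Lemma 3.2 to $p_k(\xi_kz)$ and $q_k(\xi_kz)$, and undo the rotation. This gives the bound with a complex $\mu_k$. Since $p_k$ and $q_k$ are real, we may replace $\mu_k$ by its real part.

*Part 2.* Put $\beta=K\sqrt S\,(5/r)^SA\eta$. It suffices to show that the left side of (2.1) is at most $10\beta/\varepsilon$. We may therefore assume $\beta<\varepsilon/10$. In particular, $\eta\le1/8$.

If $a_k\ne0$, the first or the last coefficient of $z^{a_k}p_k$ lies outside the degrees $0,\dots,S-1$. Part 1 would then give $A\eta\ge\varepsilon/\sqrt S$, which is false. Hence
$$\mu_kq_k=p_k+u_k,\qquad\|u_k\|\le A\eta\|p_k\| .$$
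With $\mu=\prod_k\mu_k$, it follows that
$$\|\mu P(\mathbf g)-P(\mathbf h)\|\le\big((1+A\eta)^K-1\big)\|P(\mathbf h)\|\le2\beta\|P(\mathbf h)\| .\tag{4.2}$$

It remains to control $\mu$. Every root $w$ of $p_k$ satisfies $|\xi_k-w|\ge r/2$, and so $1+|w|\le(5/r)|\xi_k-w|$. By (3.1), $|p_k(\xi_k)|\ge(r/5)^S\|p_k\|$. Thus $|u_k(\xi_k)/p_k(\xi_k)|\le\beta/K$. In the identity
$$\mu\Big(1+\frac{E(\zeta)}{F(\zeta)}\Big)=\prod_k\Big(1+\frac{u_k(\xi_k)}{p_k(\xi_k)}\Big),$$
the right side is within $2\beta$ of $1$, and $|E(\zeta)/F(\zeta)|\le4\eta\le\beta$. Hence $|\mu-1|\le4\beta$. With (4.2), this gives $\|P(\mathbf g)-P(\mathbf h)\|\le10\beta\|P(\mathbf h)\|$. ∎

For fixed $S$ and $\varepsilon$, the choice $d=\ell=\lceil\log_2K\rceil$ gives length and stability constant $K^{O(\log K)}$. The choice $\ell=2$, $d=\lceil\sqrt{2K}\rceil$ gives a polynomial stability constant at length $\exp O(\sqrt K\log K)$.

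For large $K$ these networks fail the test of [1]. Part 1 shows that, for non-zero kernels, the resulting ambiguity consists only of shifts of the kernels.

## 5. A necessary condition for stable recovery

### 5.1. The Fourier description

Consider now an arbitrary branch. Translating a support does not change $\kappa$, so we assume $s_{k,0}=0$. Let $\mathbb T=\mathbb R/\mathbb Z$, and write the dual group $\widehat G$ additively, with pairing $\langle x,s\rangle\in\mathbb T$. Each support defines a homomorphism
$$\varphi_k:\widehat G\to\mathbb T^{S-1},\qquad\varphi_kx=(\langle x,s_{k,i}\rangle)_{1\le i<S}.$$
For $\theta\in\mathbb T^{S-1}$, let $|\theta|$ be its distance to $0$ in the supremum norm. For $h\in\mathbb R^S$, put
$$\widehat h(\theta)=h_0+\sum_{i=1}^{S-1}h_ie^{2\pi\mathrm i\theta_i}.$$
From now on, $F$ denotes the Fourier transform of $X(\mathbf h)$, namely $F(x)=\prod_k\widehat{\mathbf h}_k(\varphi_kx)$.

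We normalize $\|\mathbf h_k\|=1$. Let $\mathbf u_k\perp\mathbf h_k$, with $\sum_k\|\mathbf u_k\|^2=1$. The derivative of $P$ in the direction $\mathbf u$ is a sum of orthogonal tensors and has norm $1$. Taking $\mathbf g=\mathbf h+t\mathbf u$ in (2.1) and letting $t\to0$ gives
$$\frac1{\kappa(\mathbf h)}\le\frac{\|\dot F\|}{\|F\|},\qquad\text{where}\quad\dot F(x)=\sum_k\widehat{\mathbf u}_k(\varphi_kx)\prod_{j\ne k}\widehat{\mathbf h}_j(\varphi_jx).\tag{5.1}$$

A subset of $\widehat G$ is *dissociated* if its subset sums are distinct. If $\{y_1,\dots,y_m\}$ is a maximal dissociated subset of a set $\Omega$, then $m\le\log_2N$. By maximality, every element of $\Omega$ is a combination of the $y_i$ with coefficients in $\{-1,0,1\}$.

### 5.2. A localized spectrum forces instability

**Proposition 5.1. Localization criterion.** *Let $0<\alpha\le1/2$, and let $K$ be large in terms of $S$ and $\alpha$. Assume $\|\mathbf h_k\|=1$ for all $k$. Suppose that there are $J\subset[K]$ and non-empty sets $Z,W\subset\widehat G$ such that:*

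- *(a) $|J|\ge K^\alpha|Z|$;*
- *(b) $|\varphi_kw|\le K^{-2\alpha}$ for $k\in J$ and $w\in W$;*
- *(c) $|\widehat{\mathbf h}_k(\varphi_kz)|\ge K^{-\alpha}$ for $k\in J$ and $z\in Z$;*
- *(d) $\prod_{j\ne k}|\widehat{\mathbf h}_j(\varphi_jx)|\le e^{-K^\alpha}\max|F|$ for $k\in J$ and $x\notin Z+W$.*

*Then*
$$\Phi\big(\log(KN),\log(K\kappa(\mathbf h))\big)\ge\frac{\alpha^2}{10}(\log K)^2 .\tag{5.2}$$

*Proof.* Write $\kappa=\kappa(\mathbf h)$. Both arguments of $\Phi$ are at least $\log K$. If one of them exceeds $K^{\alpha/2}$, then (5.2) follows from (2.2), without using (a)–(d). We therefore assume
$$\log(KN)\le K^{\alpha/2},\qquad\log(K\kappa)\le K^{\alpha/2}.\tag{5.3}$$

*The set $W$ has small dimension.* For $w\in W$, lift $(\varphi_kw)_{k\in J}$ to a real vector $\xi(w)=(\xi_k(w))_{k\in J}$ of supremum norm at most $K^{-2\alpha}$. Let $V$ be the span of these vectors, and let $d=\dim V$. We claim that
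$$d\le\frac{\log N}{\alpha\log K}.\tag{5.4}$$

Otherwise, choose $n=\lfloor\log N/(\alpha\log K)\rfloor+1$ elements $w_i\in W$ with linearly independent lifts. Since $\lceil K^\alpha\rceil^n>N$, the pigeonhole principle gives a non-trivial integer relation $\sum a_iw_i=0$ with $|a_i|\le K^\alpha$. The vector $\sum a_i\xi(w_i)$ then has integer coordinates. Its supremum norm is at most $nK^{-\alpha}$, which is less than $1$ by (5.3). It is therefore zero, a contradiction.

*Polynomial approximation.* For $k\in J$, choose a unit vector $e_k\perp\mathbf h_k$. For $z\in Z$, set
$$R_{k,z}(\theta)=\frac{\widehat e_k(\varphi_kz+\theta)}{\widehat{\mathbf h}_k(\varphi_kz+\theta)} .$$
By (c), this function is holomorphic and bounded by $C_SK^\alpha$ on a complex polydisc $\|\theta\|_\infty\le c_SK^{-\alpha}$.

Let $R^\ell_{k,z}$ be its Taylor polynomial of total degree $\ell$. For $\|\theta\|_\infty\le K^{-2\alpha}$, Cauchy's inequality on the complex line through $\theta$ gives
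$$|R_{k,z}(\theta)-R^\ell_{k,z}(\theta)|\le C_SK^\alpha\sum_{j>\ell}(c_SK^\alpha)^{-j}\le K^{\alpha-\alpha\ell/2}.\tag{5.5}$$
We take
$$\ell=\Big\lceil\frac{2\log(3K\kappa)}{\alpha\log K}\Big\rceil\le\frac{5\log(K\kappa)}{\alpha\log K}.\tag{5.6}$$

*Cancellation.* Suppose that $2\binom{d+\ell}{\ell}<K^\alpha$. The conditions
$$\sum_{k\in J}c_kR^\ell_{k,z}(\xi_k)=0\qquad\text{for all }\xi\in V,\ z\in Z$$
amount to at most $2|Z|\binom{d+\ell}{\ell}<|J|$ real linear equations. They have a real solution with $\sum c_k^2=1$. Put $\mathbf u_k=c_ke_k$ for $k\in J$, and $\mathbf u_k=0$ otherwise.

At $x=z+w\in Z+W$, we have $\dot F(x)=F(x)\sum_kc_kR_{k,z}(\xi_k(w))$. Hence (5.5) gives $|\dot F(x)|\le K^{1-\alpha\ell/2}|F(x)|$. At every other $x$, (d) gives $|\dot F(x)|\le\sqrt{KS}\,e^{-K^\alpha}\max|F|$. By (5.1), (5.3) and (5.6),
$$\frac1\kappa\le K^{1-\alpha\ell/2}+\sqrt{KSN}\,e^{-K^\alpha}\le\frac2{3\kappa},$$
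which is impossible.

Therefore $\binom{d+\ell}{\ell}\ge K^\alpha/2$. By (2.3), (5.4) and (5.6),
$$\frac\alpha2\log K\le\Phi(d,\ell)\le\frac5{\alpha\log K}\,\Phi\big(\log(KN),\log(K\kappa)\big).\qquad∎$$

### 5.3. Positive kernels

**Theorem 5.2. Necessary condition at positive kernels.** *Let $K$ be large in terms of $S$ and $\varepsilon$. For every branch on an abelian group of order $N$, and every $\mathbf h\in\mathcal M_\varepsilon$ with positive entries,*
$$\Phi\big(\log(KN),\log(K\kappa(\mathbf h))\big)\ge\frac{(\log K)^2}{640}.$$

*Proof.* Take $\alpha=1/8$ and normalize $\|\mathbf h_k\|=1$. As in (5.3), we may assume $\log(KN)\le K^{1/16}$.

We have $\widehat{\mathbf h}_k(0)\ge1$. The numbers $b_i=\mathbf h_{k,i}/\widehat{\mathbf h}_k(0)$ sum to $1$ and are at least $\varepsilon/S$. With $\theta_0=0$,
$$\frac{|\widehat{\mathbf h}_k(\theta)|^2}{\widehat{\mathbf h}_k(0)^2}=1-\sum_{i,j}b_ib_j\big(1-\cos2\pi(\theta_i-\theta_j)\big)\le\exp\big(-16(\varepsilon/S)^2|\theta|^2\big).$$
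Conditions (c) and (d) therefore hold, for any $J$, with
$$Z=\{0\},\qquad W=\Big\{x:\ \sum_k|\varphi_kx|^2\le K^{1/4}\Big\}.$$

Let $\{y_1,\dots,y_m\}$ be a maximal dissociated subset of $W$, so that $m\le2K^{1/16}$. By Markov's inequality, the set
$$J=\Big\{k:\ \sum_i|\varphi_ky_i|^2\le2mK^{-3/4}\Big\}$$
has at least $K/2$ elements. This gives (a). For $k\in J$ and $w\in W$,
$$|\varphi_kw|\le\sum_i|\varphi_ky_i|\le\sqrt2\,mK^{-3/8}\le K^{-1/4}.$$
This gives (b), and Proposition 5.1 applies. ∎

## 6. Application to random kernels

Positive kernels all peak at the same frequency, so one might hope that generic signed kernels escape the lower bound. We show that, for short signals, they do not.

**Theorem 6.1. Necessary condition at Gaussian kernels.** *Let $K$ be large in terms of $S$ and $\nu$. Fix any branch on an abelian group of order $N$ generated by $\nu$ elements, with $\log N\le(\log K)^2/400$. Let $\mathbf h$ have independent standard Gaussian entries. With probability at least $1-K^{-1/50}$,*
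$$\Phi\big(\log(KN),\log(K\kappa(\mathbf h))\big)\ge\frac{(\log K)^2}{400000}.$$

Periodic signals have $\nu=1$, and periodic images have $\nu=2$.

By scale invariance, we take the $\mathbf h_k$ independent and uniform on the unit sphere. In this section, $C$ denotes constants depending only on $S$ and $\nu$. The real part of $\widehat h(\theta)$ is the scalar product of $h$ with a vector of norm at least $1$. Hence, uniformly in $\theta$,
$$\mathbb P\big(|\widehat{\mathbf h}_k(\theta)|\le t\big)\le Ct,\qquad|\widehat{\mathbf h}_k(\theta)|\le\sqrt S.\tag{6.1}$$
Define
$$Y_k(x)=\log|\widehat{\mathbf h}_k(\varphi_kx)|,\qquad H=\sum_kY_k=\log|F|,\qquad\sigma(x,y)^2=\operatorname{Var}\big(H(x)-H(y)\big).$$
Let $x^*$ maximize $H$, with ties broken by a fixed order, and put
$$\Omega=\{y:\ H(y)\ge H(x^*)-K^{1/3}\}.$$

We first show that each element of $\Omega$ is close to $x^*$ or to $-x^*$ in most layers. The sign may depend on the layer. We then find many layers in which the signs behave identically.

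### 6.1. Localization near the maximum

**Lemma 6.2. Near-maximizers are close.** *With $L=\log(3N)$,*
$$\mathbb E\max_{y\in\Omega}\sigma(x^*,y)\le CK^{5/12}L^3 .$$

*Proof.* Let $\Gamma_k$ be independent centered Gaussian vectors indexed by $\widehat G$, with the covariances of the $Y_k$. Put $\Gamma=\sum_k\Gamma_k$, and let $\Gamma'$ be an independent copy of $\Gamma$. All these vectors are independent of $\mathbf h$. By (6.1) and union bounds,
$$\mathbb E\|Y_k-\mathbb EY_k\|_\infty^3+\mathbb E\|\Gamma_k\|_\infty^3\le CL^3,\qquad0\le\mathbb E\max\Gamma\le C\sqrt{KL}.$$

The function $f(y)=\beta^{-1}\log\sum_xe^{\beta y_x}$ is within $L/\beta$ of $\max y$. Its third derivative in a direction $w$ is $\beta^2$ times a third central moment of $w$, so its modulus is at most $8\beta^2\|w\|_\infty^3$.

Replace the vectors $Y_k-\mathbb EY_k$ by the $\Gamma_k$ one at a time, expanding $f$ to second order. The first two moments agree. With $\beta=K^{-1/3}$, we obtain, for every deterministic vector $b$,
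$$\big|\mathbb E\max(H+b)-\mathbb E\max(\mathbb EH+\Gamma+b)\big|\le CK^{1/3}L^3 .\tag{6.2}$$

Put $t=K^{-1/12}$. The vector $\Gamma\pm t\Gamma'$ has the law of $\sqrt{1+t^2}\,\Gamma$. Apply (6.2) conditionally with $b=\pm t\Gamma'$, and then with $b=0$. This gives
$$\begin{aligned}\mathbb E\max(H\pm t\Gamma')&\le\mathbb E\max(\mathbb EH+\Gamma)+t^2\,\mathbb E\max\Gamma+CK^{1/3}L^3\\&\le\mathbb E\max H+CK^{1/3}L^3 .\end{aligned}\tag{6.3}$$

Let $y^*\in\Omega$ maximize $\sigma(x^*,\cdot)$. Evaluating one maximum at $x^*$ and the other at $y^*$, in the better order, gives
$$\max(H+t\Gamma')+\max(H-t\Gamma')\ge2\max H-K^{1/3}+t\,|\Gamma'(x^*)-\Gamma'(y^*)| .$$
Given $\mathbf h$, the last term has mean $t\sqrt{2/\pi}\,\sigma(x^*,y^*)$. Take expectations and use (6.3). ∎

**Lemma 6.3. The variance controls the phases.** *For $h$ uniform on the unit sphere and $\theta,\theta'\in\mathbb T^{S-1}$,*
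$$\min(|\theta-\theta'|,|\theta+\theta'|)^4\le C\operatorname{Var}\big(\log|\widehat h(\theta)|-\log|\widehat h(\theta')|\big).$$

*Proof.* Let $\mu$ and $v$ be the mean and the variance of the difference of logarithms. By symmetry we may assume $\mu\le0$. We may also assume $v\le1$. Consider the quadratic form
$$Q(h)=|\widehat h(\theta)|^2-e^{2\mu}|\widehat h(\theta')|^2 .$$
By Chebyshev's inequality, $|Q(h)|\le C\sqrt v$ with probability at least $3/4$.

There is $c>0$ such that every quadratic form $Q_0$ of norm one satisfies $\mathbb P(|Q_0(h)|\le c)<1/2$. Otherwise, a convergent sequence of such forms would have a non-zero limit vanishing on a subset of the sphere of positive measure. It follows that $\|Q\|\le C\sqrt v$. With $\theta_0=\theta_0'=0$, this reads
$$\cos2\pi(\theta_i-\theta_j)-e^{2\mu}\cos2\pi(\theta'_i-\theta'_j)=O(\sqrt v)\qquad\text{for all }i,j.$$

Taking $i=j$ gives $e^{2\mu}=1+O(\sqrt v)$. Taking $j=0$ then gives $\cos2\pi\theta_i=\cos2\pi\theta'_i+O(\sqrt v)$. Consequently the vectors $s=(\sin2\pi\theta_i)_i$ and $s'=(\sin2\pi\theta'_i)_i$ satisfy
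$$\|s-s'\|\,\|s+s'\|\le\sqrt2\,\|ss^{T}-s's'^{T}\|=O(\sqrt v).$$
For one choice of sign, $s=\pm s'+O(v^{1/4})$. Together with the estimate on cosines, this proves the lemma. ∎

### 6.2. Counting sign patterns

**Lemma 6.4. Few sign patterns.** *Let $M\ge2$, and let $n>\nu$ be an integer with $M^{n-\nu}\ge N$. Put $R=n(\nu+1)M$. Suppose that $w_i\in\widehat G$, $\psi_k\in\mathbb T^{S-1}$ and $b_{ik}\in\{0,1\}$ satisfy*
$$|\varphi_kw_i-b_{ik}\psi_k|\le\delta,\qquad|\psi_k|>2R^2\delta,$$
*for $i\in[m]$ and $k$ in some subset of $[K]$. Then the matrix $(b_{ik})$ has at most $R\,2^n$ distinct columns.*

*Proof.* *Step 1: a prime for each column.* Let $I_k$ be the set of integers $1\le j\le R$ with $|j\psi_k|\le R\delta$. Suppose that its greatest common divisor is $1$, and fix $q\in I_k$. The residues of $I_k$ generate $\mathbb Z/q\mathbb Z$. Hence some non-empty sum of at most $q$ elements of $I_k$, with repetitions allowed, equals $1+jq$, where $0\le j\le R$. This gives $|\psi_k|\le(q+j)R\delta\le2R^2\delta$, contrary to the hypothesis.

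Some prime $p_k\le R$ therefore divides every element of $I_k$. If $I_k$ is empty, take $p_k=2$.

*Step 2: short relations.* We claim that, for any prime $p$, any $n$ elements of $\widehat G$ satisfy an integer relation $a$ with $\|a\|_1\le R$ and $a\notin p\mathbb Z^n$.

Their relations form a lattice $\Lambda\subset\mathbb Z^n$ of index at most $N$. Let $1\le\lambda_1\le\dots\le\lambda_n$ be its successive minima for the supremum norm. Minkowski's second theorem [13] gives $\lambda_1\cdots\lambda_n\le[\mathbb Z^n:\Lambda]$. Hence $\lambda_{\nu+1}\le M$.

Let $V$ be the span of $\nu+1$ independent vectors of $\Lambda$ of supremum norm at most $M$. These vectors, and the lattice points of the parallelepiped they span, generate $\Lambda\cap V$. All these generators have $\ell^1$ norm at most $R$.

The group $(\mathbb Z^n\cap V)/(\Lambda\cap V)$ embeds in $\widehat G\cong G$, so it is generated by $\nu$ elements. If $\Lambda\cap V$ were contained in $p\mathbb Z^n$, this group would map onto $(\mathbb Z/p\mathbb Z)^{\nu+1}$, which is impossible. One of the generators is thus the required relation.

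*Step 3: counting.* Fix a prime $p$ and any $n$ rows. Let $a$ be the relation of Step 2 among the corresponding $w_i$. For a column with $p_k=p$, the integer $j=\sum_ia_ib_{ik}$ satisfies $|j|\le R$ and $|j\psi_k|\le R\delta$. Hence $p$ divides $j$.

The columns with $p_k=p$ therefore form a matrix of rank less than $n$ over $\mathbb F_p$. (This also holds trivially if $m<n$.) Each such column is determined by its entries in a row basis, so there are at most $2^n$ distinct ones. Sum over $p\le R$. ∎

### 6.3. Proof of Theorem 6.1

Put $\alpha=1/200$ and $\delta=K^{-1/40}$. With probability at least $1-K^{-1/50}$, the following three properties hold.

1. $\sigma(x^*,y)^2\le K^{7/8}$ for all $y\in\Omega$.
2. $|\widehat{\mathbf h}_k(\varphi_kx)|\ge1/(NK^2)$ for all $k$ and $x$.
3. For every $x$, at most $K^{1-\alpha/2}$ indices $k$ satisfy $|\widehat{\mathbf h}_k(\varphi_kx)|<K^{-\alpha}$.

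Indeed, by Lemma 6.2 the first fails with probability at most $CK^{-1/48}L^3$. By (6.1), the second fails with probability at most $C/K$. By (6.1) and independence, the third fails with probability at most $N\binom Kj(CK^{-\alpha})^j\le N2^{-j}$, where $j=\lceil K^{1-\alpha/2}\rceil$.

Assume these properties. Let $\{y_1,\dots,y_m\}$ be a maximal dissociated subset of $\Omega$, so that $m\le(\log K)^2$. Put
$$Z=\{jx^*:\ j\in\mathbb Z,\ |j|\le m\}.$$

By independence, $\sigma(x^*,y_i)^2$ is the sum of the variances contributed by the layers. Lemma 6.3 shows that, for each $i$, all but $CK^{7/8}\delta^{-4}=CK^{39/40}$ indices $k$ satisfy
$$\min\big(|\varphi_k(y_i-x^*)|,\ |\varphi_k(y_i+x^*)|\big)\le\delta .$$
Remove the exceptional indices for all $i$. Also remove those described in property 3 for all $x\in Z$. The remaining set $J_0$ has at least $K/2$ elements.

Put $w_i=x^*-y_i$ and $\psi_k=2\varphi_kx^*$. For $k\in J_0$, there are $b_{ik}\in\{0,1\}$ with $|\varphi_kw_i-b_{ik}\psi_k|\le\delta$. We use Lemma 6.4 with
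$$M=K^{1/200},\qquad n=\nu+1+\Big\lfloor\frac{200\log N}{\log K}\Big\rfloor .$$
The hypothesis on $N$ gives $R\le CK^{1/200}\log K$ and $2^n\le CK^{0.35}$.

When $|\psi_k|\le2R^2\delta$, replace the $k$-th column by zero. This raises the error from $\delta$ to at most $3R^2\delta$. There are now at most $R2^n+1$ distinct columns. Hence some set $J\subset J_0$, with $|J|\ge K^{1/2}$, shares a single column $(b_i)$.

Define
$$y_i'=y_i-(1-2b_i)x^*,\qquad W=\Big\{\sum_i\epsilon_iy_i':\ \epsilon_i\in\{-1,0,1\}\Big\}.$$
Every element of $\Omega$ is a $\{-1,0,1\}$-combination of the $y_i$, so $\Omega\subset Z+W$. We check the hypotheses of Proposition 5.1.

- Condition (a) holds because $|Z|\le2m+1$.
- For $k\in J$, we have $|\varphi_ky_i'|=|\varphi_kw_i-b_i\psi_k|\le3R^2\delta$. For $w\in W$, it follows that $|\varphi_kw|\le CK^{-3/200}(\log K)^4\le K^{-2\alpha}$. This is (b).
- Condition (c) holds by the definition of $J_0$.
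- For $x\notin\Omega$, property 2 bounds the product in (d) by $NK^2e^{-K^{1/3}}\max|F|\le e^{-K^\alpha}\max|F|$.

Proposition 5.1 gives the theorem, since $\alpha^2/10=1/400000$. ∎

## 7. The trade-off

**Theorem 7.1. Matching conditions for stable recovery.** *Fix $S\ge2$, $0<\varepsilon\le1$ and $\nu\ge1$. There is $C\ge1$, depending only on $S$, such that the following holds for all large $K$, all integers $N\ge K^C$ and all $\kappa_0\ge K^C$.*

1. *If $\Phi(\log N,\log\kappa_0)\ge C(\log K)^2$, some branch of the form (4.1) on $\mathbb Z/N\mathbb Z$ satisfies $\kappa(\mathbf h)\le\kappa_0$ for all $\mathbf h\in\mathcal M_{K^{-2}}$. This model contains $\mathcal M_\varepsilon$, and it contains a Gaussian $\mathbf h$ with probability $1-O(1/K)$.*
2. *If $\Phi(\log N,\log\kappa_0)\le10^{-6}(\log K)^2$, every branch on an abelian group of order $N$ satisfies $\kappa(\mathbf h)>\kappa_0$ for all positive $\mathbf h\in\mathcal M_\varepsilon$.*
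3. *Under the hypothesis of part 2, suppose also that the group is generated by $\nu$ elements and that $\log N\le(\log K)^2/400$. For each such branch, a Gaussian $\mathbf h$ satisfies $\kappa(\mathbf h)>\kappa_0$ with probability at least $1-K^{-1/50}$.*

*Proof.* For $K\ge S$, the construction of Section 4 has $B^{d+1}\le K^{6d}$. By Theorem 4.1, it satisfies $\kappa\le K^{C_1\ell}$ on $\mathcal M_{K^{-2}}$, for some $C_1=C_1(S)\ge6$. Take $C=4C_1$ and
$$d=\Big\lfloor\frac{\log N}{C_1\log K}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\log\kappa_0}{C_1\log K}\Big\rfloor .$$
Both integers are at least $4$. Under the hypothesis of part 1, $\Phi(d,\ell)\ge2\log K$, so (2.3) gives $\binom{d+\ell}\ell\ge K$. This inequality persists when $d$ and $\ell$ are replaced by $\min(d,K)$ and $\min(\ell,K)$. The construction therefore applies.

For a Gaussian kernel, $\mathbb P(|\mathbf h_{k,i}|<K^{-2}\|\mathbf h_k\|)=O(K^{-2})$. A union bound completes part 1.

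If $\kappa(\mathbf h)\le\kappa_0$, then $\Phi(\log(KN),\log(K\kappa(\mathbf h)))\le2\Phi(\log N,\log\kappa_0)$. Parts 2 and 3 thus follow from Theorems 5.2 and 6.1. ∎

Let $\kappa^*(K,N)$ be the infimum of $\sup_{\mathbf h\in\mathcal M_\varepsilon}\kappa(\mathbf h)$ over all branches on $\mathbb Z/N\mathbb Z$.

**Corollary 7.2. Three regimes.** *Fix $S$, $\varepsilon$ and $a\ge C$. For large $K$, the following hold, with implied constants depending only on $S$.*

1. *At polynomial length $N=\lceil K^a\rceil$, we have $\log\kappa^*(K,N)=K^{\Theta(1/a)}$.*
2. *The least $N$ with $\kappa^*(K,N)\le K^a$ satisfies $\log N=K^{\Theta(1/a)}$.*
3. *$\min_NN\kappa^*(K,N)=K^{\Theta(\log K)}$.*

*Proof.* For fixed $a,\gamma>0$, (2.2) gives $\Phi(a\log K,K^\gamma)=(a\gamma+o(1))(\log K)^2$. By the symmetry of $\Phi$, Theorem 7.1(1) gives the upper bounds in parts 1 and 2, and Theorem 5.2 gives the lower bounds.

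In part 3, the upper bound is Theorem 4.1 with $d=\ell=\lceil\log_2K\rceil$. The lower bound follows from Theorem 5.2 and $\Phi(x,y)\le(x+y)\log2$. ∎

By Theorem 6.1, the lower bounds in parts 1 and 3 also hold with high probability at Gaussian kernels, for each fixed branch on $\mathbb Z/N\mathbb Z$. In part 3, the case $\log N>(\log K)^2/400$ is immediate from $\kappa\ge1$. We do not claim the lower bound of part 2 for Gaussian kernels, since it concerns lengths beyond the range of Theorem 6.1.
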